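# Truth, Circularity, and Ideal Conditions

Claude

*Autonomous unpublished manuscript*

## Four Demands on Internal Truth

Putnam proposed that truth is rational acceptability under ideal epistemic conditions. Kelly, Juhl and Glymour turn the proposal into a pair of equations.¹ A hypothesis is true if the community's standard of acceptability comes to accept it along every improving sequence of conditions, and false if the standard comes to reject it along every such sequence. That a sequence is improving is itself a hypothesis, true or false in the same sense. So the equations are circular, and one might make any of the following demands on them:

(1) **Determinacy:** In each world the equations have exactly one solution.

(2) **Bivalence:** The solution makes every hypothesis true or false, including those about improvement.

(3) **Groundedness:** The recursion in the equations bottoms out.

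(4) **Non-repetition:** A sequence that visits some condition twice is never taken to be improving.

Kelly, Juhl and Glymour show by example that (1) can fail. Earlier in their paper, they show by a diagonal argument that a non-circular version of the proposal mishandles the hypothesis "this outcome occurs infinitely often". They do not ask what the circle does to that argument, and to our knowledge nobody else has. If the standard satisfies (1), which hypotheses can receive their ordinary truth values in every world?

We answer this question for binary observations, a fixed belief system, and no background knowledge. For a computable standard satisfying (1) and finitely many empirical hypotheses, the answer is exactly as follows.

| Further demand | Repetition allowed | Repetition forbidden |
|---|---|---|
| Groundedness | Δ⁰₂ | Δ⁰₂ |
| Bivalence | Δ⁰₄ | Δ⁰₄, and effectively decidable in the limit off a Σ⁰₂ set that is null for every coin |
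| None | Δ¹₁ | Δ¹₁ |

Without the circle one gets just Δ⁰₂. Limiting relative frequencies separate the two middle entries.

In Section I, we state the equations and exhibit a standard that escapes the diagonal argument. In Section II, we prove the left column and extend it to infinitely many hypotheses. We also show that, if repetition is allowed and computability is waived, the standard can always be the conditional probability of the very truth it defines. In Section III, we prove the right column.

## I. The Circle

### I.A. The Equations

*Epistemic conditions* are natural numbers. A *world* is a sequence w ∈ 2^ω, where w(c) is the datum received under condition c. Let P be the set of programs computing total functions from ω to ω. A *procedure* p ∈ P yields in w the *stream* w∘p. Let id be a fixed program for the identity.

Let H₀ be a nonempty decidable set of *empirical hypotheses*. Let H consist of these together with the hypotheses Improve(p), for p ∈ P. A *standard* α assigns a number α(h, e) ∈ [0, 1] to each hypothesis h and finite data sequence e. We let it be defined on Improve(q) for all programs q, total or not. It is *effective* if it is rational-valued and recursive.

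The standard *accepts* h on stream x if α(h, x|m) > 1/2 for all large m. It *rejects* h if α(h, x|m) < 1/2 for all large m. (Reading ≤ for < changes nothing below.) When w is understood, "p accepts h" means that α accepts h on w∘p, and "p accepts q" means that p accepts Improve(q).

A *solution* in w is a map f: H → {1, 0, ∗} such that, for each h:

(a) f(h) = 1 ⇔ every p with f(Improve(p)) = 1 accepts h;

(b) f(h) = 0 ⇔ every p with f(Improve(p)) = 1 rejects h.

Call p *ideal* if f(Improve(p)) = 1, and define

Φ_w(I) = {q ∈ P: every p ∈ I accepts q}.

By (a), the ideal procedures form a fixed point of Φ_w. Conversely, a fixed point is nonempty, since Φ_w(∅) = P, and so it determines a solution by (a) and (b). We therefore identify solutions with fixed points. Note that the members of a solution accept one another and themselves.

Let R ⊆ 2^ω × H₀ be the intended correctness relation, and let R_w = {h: R(w, h)}. Then

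> α *secures* R ⇔ in each world w there is exactly one solution, and it makes the members of R_w true and the other members of H₀ false.

It does so *bivalently* if these solutions never take the value ∗. The operator Φ_w∘Φ_w is monotone, so it has a least fixed point Γ_w, obtained by iteration from ∅. We say that α secures R *groundedly* if it secures R and Γ_w is always the solution.

Say that α *countenances* q if α(Improve(q), e) > 1/2 for some e. Only countenanced programs can be ideal. A standard is *non-repeating* if each program it countenances computes a total one-one function. It is *rearranging* if each computes a *rearrangement*, that is, a permutation of ω that moves only finitely many numbers.

Finally, an assessor β *decides R given K* if, on each w ∈ K read as a stream, it accepts the members of R_w and rejects the other members of H₀. We use the Gold–Putnam theorem in the following form.² Each Σ⁰₂ set has, uniformly, a recursive 0–1 valued *verifier*, which converges to 1 on exactly the members of the set. And some effective β decides R given 2^ω just in case R is Δ⁰₂.

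The closest mathematical work concerns abstract argumentation. If p attacks q whenever p fails to accept q, then solutions are Dung's stable extensions and Γ_w is his grounded extension. Such graphs are known to express infinitary propositional logic, and their complexity has been classified by Andrews and San Mauro.³ That work takes the graph as freely given. Here a single standard must induce the right graph in every world, and it sees only the data, not the procedure that produced them. The difference matters. Grounded extensions of computable graphs can be Π¹₁-complete, but we shall see that groundedness gains the internal realist nothing.

### I.B. Counting Regained

Let hₙ say that at least n 1's occur, and let h_ω say that infinitely many do. A *counting method* gives hₙ the value 0 until it has seen n 1's and the value 1 afterwards, and does the opposite for ¬hₙ. In the non-circular setting, no counting method makes both truth and falsity ω-complete and consistent on these hypotheses.⁴

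**Fact I.B.1:** Some effective, rearranging counting method bivalently secures the ordinary truth values of h_ω, the hₙ, and their negations.

Let Perm be a decidable set containing one program for each rearrangement. Suppose that v has exactly k 1's, and let m be least such that v vanishes from m on. Let r_v ∈ Perm list m, …, m+k−1 first and then the other conditions in order. Thus v∘r_v = 0^k v.

Call e *sparse* if it contains k 1's, none of them in its first k places. Then e0^ω = 0^k v for a unique v with k 1's. On such data, α gives 0 to h_ω and gives 1 to Improve(q) only for q = r_v. On other data, it gives 1 to h_ω and gives 1 to Improve(q) just for q ∈ Perm. The remaining Improve hypotheses get 0, the hₙ are counted, and negations get the opposite values. Data that cease to be sparse never become sparse again, and a stream that stays sparse has finitely many 1's. So all assessments converge.

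Let I be a solution in w. Suppose that some p ∈ I yields a sparse stream 0^k v. Then I = {r_v}, so w∘r_v = v∘r_v and w = v. If no member of I yields a sparse stream, then I = Perm. In that case w has infinitely many 1's, for otherwise r_w would yield a sparse stream.

Conversely, {r_w} is a solution when w has finitely many 1's, and Perm is a solution otherwise. In each case all ideal procedures return the same verdicts, and the empirical verdicts are correct. ∎

The diagonal argument still produces a stream on which α errs. But no ideal procedure yields that stream in any world.

## II. Transcendental Deductions for Circular Truth

### II.A. Grounded Truth

**Theorem II.A.1:** Some effective standard secures R groundedly ⇔ R is Δ⁰₂. The standard may be taken to be rearranging.

(⇐) Countenance only id, accept it on all data, and decide R in the limit.

(⇒) We claim that some q ∈ P is accepted on every stream. Otherwise, choose for each q a stream x_q on which q is not accepted, and take a world with w(⟨q, n⟩) = x_q(n). Each x_q is yielded in w by some procedure. Hence Φ_w(P) = ∅, so Γ_w = ∅, which is not a solution.

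A procedure q accepted on every stream is ideal in every world. Running α on w∘q therefore decides R in the limit. ∎

### II.B. The Pace of Inquiry

To go further, we arrange for the data to reveal which procedure produced them.⁵ Let p_t(n) be the number of odd multiples of 2^t in [1, n], and choose the programs p_t so that they form a decidable set. Each p_t visits all the conditions in their natural order. These procedures differ only in *pace*.

A *panel* is a uniformly recursive sequence of 0–1 valued assessors, one for each *tag* t ∈ ω. Each reads the world directly and assesses both the empirical hypotheses and the tags. A *fixed point* of the panel in w is a set T such that

T = {s: every t ∈ T accepts s on w}.

The panel *secures* R if each world w has exactly one fixed point, and all its members decide R at w. It does so *bivalently* if its members also reject every tag outside it.

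**Lemma II.B.1:** If a panel secures R (bivalently), then so does an effective standard.

Suppose that w is not constant. The first n at which w∘p_t differs from its preceding entry is an odd multiple of 2^t. So the stream reveals t, and then reveals w, one condition at a time.

On nonconstant data, let α decode a tag t and an initial segment u of the world in this way. Let it copy the assessments of t on u, treating Improve(p_s) as the tag s and giving 0 to all other programs. In a nonconstant world, the solutions are then exactly the sets {p_t: t ∈ T}, for T a fixed point of the panel, and the verdicts are the same.

On constant data, let α give 1 to p₀ and 0 to every other program. Let it assess H₀ by simulating a fixed member of the panel that decides R at the corresponding constant world. In each of the two constant worlds, {p₀} is the only solution, and it is correct and bivalent. ∎

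### II.C. Bivalent Truth

Consider the following condition.

> (†) There are uniformly Π⁰₃ sets K₀, K₁, … covering 2^ω, and uniformly effective assessors β₀, β₁, …, such that β_k decides R given K_k.

**Theorem II.C.1:** Some effective standard secures R bivalently ⇔ (†) holds. When H₀ is finite, (†) holds ⇔ R is Δ⁰₄.

(⇒) For each program p, let K_p be the set of worlds in which:

(i) p ∈ P and p accepts itself; and

(ii) for all q ∈ P and h ∈ H, either p rejects q, or p and q both accept h, or p and q both reject h.

Membership in P is Π⁰₂, and for members of P acceptance and rejection are uniformly Σ⁰₂. So K_p is uniformly Π⁰₃. By bivalence, w ∈ K_p whenever p is ideal in w, so these sets cover 2^ω.

Conversely, let w ∈ K_p, and let I be the set of procedures that p accepts. Then p ∈ I, and by (ii) each member of I has the same verdicts as p. Hence I = Φ_w(I). By uniqueness, p is ideal and its empirical verdicts are correct.

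Let β_p, on input u, apply α to the longest initial segment of w∘p, of length at most |u|, that can be obtained from u by running p for |u| steps on each input. Then β_p decides R given K_p.

(⇐) First we make the cover disjoint. Write the complement of K₀ ∪ … ∪ K_{k−1} as a union of uniformly Π⁰₂ sets A_{k,i}. The sets (K_k ∩ A_{k,i}) − ⋃_{j<i} A_{k,j} are uniformly Π⁰₃ and partition 2^ω. Renumber them D_k, each with its assessor β_k, which we may take to be 0–1 valued. Write D_k = ⋂ₙ S_{k,n}, with the S_{k,n} uniformly Σ⁰₂.

Call the tags ⟨k, 0⟩, ⟨k, 1⟩, … the kth *group*. Let ⟨k, n⟩ assess H₀ by β_k, assess every tag in its own group by the verifier for S_{k,n}, and give 0 to all other tags.

Each member of a fixed point accepts itself, and therefore accepts exactly its own group. So a fixed point is a whole group. Group k is a fixed point just in case w lies in every S_{k,n}, that is, just in case w ∈ D_k. Thus the panel secures R bivalently, and Lemma II.B.1 applies.

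Finally, (†) implies that R(w, h) holds just in case there is a k such that w ∈ K_k and β_k accepts h on w. So R is Σ⁰₄, and likewise its complement. Conversely, let H₀ be finite and R be Δ⁰₄. For each A ⊆ H₀, the set {w: R_w = A} is an effective union of Π⁰₃ sets, and a constant assessor decides R on each of them. ∎

### II.D. Determinate Truth

Now we permit gaps among the hypotheses about improvement. The empirical hypotheses must still all be true or false. Let w′ be the Turing jump of w.

**Theorem II.D.1:** Some effective standard secures R ⇔ R is Δ¹₁ and R_w ≤_T w′ for every w. When H₀ is finite, the second condition is automatic.

The proof uses a familiar device from the theory of kernels of graphs.³ A *circuit* is a countable well-founded tree with a clopen set C_t attached to each node t, and with 2^ω attached to the root. A node is *on* in w if it has no child t such that t is on and w ∈ C_t. The circuit *computes* the set of worlds in which its root is on.

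A root whose only child is a leaf labelled C computes the complement of C. Placing a new root above a sequence of circuits computes the complement of the union of their sets. So every Borel code translates into a circuit. By the Suslin–Kleene theorem, uniformly Δ¹₁ sets have uniformly recursive Borel codes, and hence uniformly recursive circuits.⁶

The *group* G of a circuit consists of its nodes and three further tags a₀, a₁, a₂, each labelled 2^ω. Give each t ∈ G a *target* π(t) ≠ t. The target of a node other than the root is its parent. The root and a₂ have target a₀, while π(a₀) = a₁ and π(a₁) = a₂. Say that t *refuses* s in w if s = π(t) and w ∈ C_t.

**Lemma II.D.2:** The equation T = {s ∈ G: no t ∈ T refuses s} has a solution in w just in case the root is on. The solution is then unique, and it has at least two members.

By induction on the tree, the nodes in T must be exactly those that are on. If the root is off, the equation requires

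a₀ ∈ T ⇔ a₂ ∉ T ⇔ a₁ ∈ T ⇔ a₀ ∉ T,

which is impossible. If the root is on, the equation holds just when T consists of a₁ and the nodes that are on. ∎

We now prove the theorem.

(⇒) R(w, h) holds just in case some fixed point of Φ_w has a member that accepts h. It fails just in case some fixed point has a member that rejects h. Both conditions are Σ¹₁. Moreover, any one ideal procedure gives a w-recursive approximation converging to R_w. Hence R_w ≤_T w′.

(⇐) Enumerate the primitive recursive 0–1 valued assessors as β₀, β₁, …. At each w, one of them decides R. For by the limit lemma there is an oracle machine M such that M^w(h, s) converges in s to the truth value of h. On input u, we may output M^u(h, s) for the greatest s ≤ |u| whose computation halts in |u| steps with its queries inside u, and output 0 if there is none.

Let D_k be the set of worlds at which β_k is the first to decide R. These sets are uniformly Δ¹₁ and partition 2^ω. Let G_k be the group of a circuit for D_k, and identify the disjoint union of the groups with ω.

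Let t ∈ G_k assess H₀ by β_k and accept exactly the members of G_k that it does not refuse. A fixed point of this panel lies within one group. By Lemma II.D.2, there is exactly one, and it lies in the group with w ∈ D_k. Apply Lemma II.B.1. ∎

These arguments relativize to any oracle z. Every standard is equivalent to one recursive in some z, since only comparisons with 1/2 matter. So R is secured by *some* standard just in case R is Borel and there is a z such that R_w ≤_T (w ⊕ z)′ for all w.

### II.E. What Remains of the Diagonal Argument

The circle can handle any one Borel hypothesis. But it cannot handle infinitely many independent copies of h_ω. Let Inf(w, k) hold if w(⟨k, j⟩) = 1 for infinitely many j. Say that R *contains* Inf if there are a continuous φ: 2^ω → 2^ω and a partial continuous ψ such that Inf_x = ψ(R_{φ(x)}, x) for all x.

**Corollary II.E.1:** A Borel relation R is secured by some standard ⇔ R does not contain Inf.

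(⇒) Suppose that R is secured and contains Inf. Let z compute the standard, φ and ψ. There is a z-recursive x such that Inf_x is the set of indices of infinite z-enumerable sets. Then z″ ≤_T Inf_x ≤_T R_{φ(x)} ⊕ z ≤_T z′, which is impossible.

(⇐) We use a case of the generalized Solecki dichotomy.⁷ For each Borel F: ω^ω → ω^ω, either ω^ω has a countable partition on each piece of which F is Σ⁰₂-measurable, or there are partial continuous φ, ψ with x″ = ψ(F(φ(x)), x) for all x.

Apply this to w ↦ R_w, composed with a continuous retraction onto 2^ω. In the second case R contains Inf, because x″ computes Inf_x uniformly. So the first case holds. On each piece, each set {w: R(w, h)} and its complement are relatively F_σ. Let z code these countably many F_σ sets. Then each R_w is Δ⁰₂ in w ⊕ z, and the relativized theorem applies. ∎

### II.F. Acceptability as the Probability of Truth

It may be objected that our standards hardly deserve to be called rational. A Bayesian would add a second circle, requiring the acceptability of a hypothesis to be the probability that it is true. Both circles can be closed at once.

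**Theorem II.F.1:** Suppose that some standard secures R. Then there are a standard α that secures R, with solution f_w in w, and a countably additive probability μ on pairs (w, p), such that

α(h, e) = μ( f_w(h) = 1 | w∘p extends e )

whenever the condition has positive probability. It has positive probability for all data yielded by countenanced procedures.

The standard we construct allows repetition, and we do not claim that it is effective. No null set of worlds is excepted from its success.

*The intended solutions.* By the relativized proof of Theorem II.D.1, there is a countable Borel partition into pieces D_k, with 0–1 valued β_k deciding R given D_k. Let τ be the topology obtained by making each set {w: R(w, h)} clopen as well. It has a countable base.

Remove from each D_k the constant worlds and the countably many points that have a countable relative τ-neighborhood. Make each removed point a piece by itself, with a single tag. Each remaining nonempty piece, still called D_k, has only uncountable nonempty relatively τ-open subsets. Give it the group G_k of a circuit that computes it.

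Within D_k choose pairwise disjoint, countable, τ-dense sets V_∗ and V_t, for t ∈ G_k. Let V^k be their union. Define a set of tags T(w) as follows.

- If {w} is a piece, T(w) contains just its tag.
- If w ∈ D_k − V^k, T(w) is the solution given by Lemma II.D.2.
- If w ∈ V_t ∩ C_t, where t ∈ G_k, then T(w) = G_k − {π(t)}.
- For all other w ∈ V^k, T(w) = G_k.

*Favorite worlds.* Each tag t reads the world and keeps a *favorite* world until it is refuted.⁸ At the empty sequence, and at each u that refutes the current favorite, it chooses a new favorite extending u. The tag of a piece {v} chooses v first, and chooses arbitrarily afterwards.

A tag t ∈ G_k chooses arbitrarily if no member of D_k extends u. Otherwise, let i(u) be the least index of a world extending u in a fixed enumeration of V^k − V_t. The tag chooses from V_t if i(u) has increased since its previous choice, and from V_∗ otherwise. Among the worlds v in that set which extend u, it takes one for which R_v agrees with β_k(·, u) on the longest possible initial segment of the first |u| empirical hypotheses.

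If w lies in the piece of t, then for each h all sufficiently late favorites agree with w about h. For if some favorite is never refuted, it is w. Otherwise, fix n. At all late choices, β_k(·, u) agrees with R_w on the first n hypotheses. By τ-density some eligible world does too, and hence so does the one chosen.

Say that t *endorses* s in w if s ∈ T(v) for the favorite v at all sufficiently late stages. We claim that T(w) is the only fixed point of endorsement in w.

The tag of {v} endorses exactly itself in v, and fails to endorse itself elsewhere. A tag t ∈ G_k fails to endorse itself if w is outside the ordinary closure of D_k. Suppose that w is in this closure. Then all favorites of t lie in V_∗ ∪ V_t. So t endorses nothing outside G_k, and it endorses everything in G_k except perhaps π(t).

Moreover, its favorite lies in V_t at infinitely many stages just in case w ∉ V^k − V_t. This is immediate if w itself is eventually chosen. Otherwise there are infinitely many choices, and i(u) is nondecreasing along w and is bounded just in case w ∈ V^k − V_t. Since C_t is clopen, late favorites lie in C_t just in case w does. Hence

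t fails to endorse π(t) ⇔ w ∈ C_t and w ∉ V^k − V_t.

For w ∉ V^k, this is the refusal relation of Lemma II.D.2, so G_k contains a fixed point just in case w ∈ D_k, and that fixed point is T(w). For w ∈ V_∗, no refusals survive. For w ∈ V_t, only the refusal by t can survive. In these cases too the only fixed point within G_k is T(w). This proves the claim.

*The prior.* Number the tags. If t chooses v at u, give the pair (v, p_t) weight 2^(−t)·8^(−|u|). Normalize to obtain μ. Let α(h, e) be the conditional probability of R(v, h), and let α(Improve(p_s), e) be that of s ∈ T(v). Give 0 to other programs, and use the unconditional values on data of probability zero.

In a nonconstant world, the stream of p_t eventually reveals t and an initial segment u of the world. Apart from the common factor, the current favorite has weight at least 8^(−|u|). Every other surviving world is chosen at a proper extension of u, so their total weight is at most

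∑_{j≥1} 2^j · 8^(−|u|−j) = 8^(−|u|)/3.

The favorite thus has conditional probability at least 3/4, and acceptance coincides with endorsement. In a constant world w, the conditioning events decrease, up to null sets, to the event v = w, which has positive probability. So the conditional probability of w tends to 1.

In either case the only solution is {p_t: t ∈ T(w)}, and it agrees with R. Hence the events used to define α are exactly the events f_v(h) = 1. Finally, all data yielded by p_t have positive probability, because t has a favorite at every u. ∎

## III. Improvement without Repetition

### III.A. An Obstruction from Coin Tossing

The procedures p_t linger at each condition, and one may doubt that lingering is improvement. We now impose demand (4). For 0 < θ < 1, let λ_θ be the measure on worlds given by independent tosses of a coin with bias θ.

**Theorem III.A.1:** The following are equivalent:

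(a) Some effective non-repeating standard secures R bivalently.

(b) Some effective rearranging standard secures R bivalently.

(c) (†) holds, and some effective assessor decides R given a Π⁰₂ set K such that λ_θ(K) = 1 for all 0 < θ < 1.

Clearly (b) implies (a). We prove here that (a) implies (c), and complete the cycle in Section III.D.

Condition (†) follows from Theorem II.C.1. Enumerate the countenanced programs effectively and without repetition as q₀, q₁, …; the list may be finite. Let X_i be the set of streams on which α accepts q_i and rejects every q_j with j < i. Let W_i = {w: w∘q_i ∈ X_i}. These sets are uniformly Σ⁰₂, and the X_i are disjoint. By bivalence, w ∈ W_i if q_i is the first ideal procedure in w. So the W_i cover 2^ω.

Since q_i is one-one, the map w ↦ w∘q_i preserves λ_θ. Hence

∑ λ_θ(W_i) = ∑ λ_θ(X_i) ≤ 1.

So the Σ⁰₂ set of worlds lying in two different W_i is null for every θ. Let K be its complement. For w ∈ K there is just one i with w ∈ W_i, and q_i is ideal. To find i in the limit, run through a list in which every index recurs infinitely often, moving on whenever the verifier for the current W_i outputs 0. Simulating α along the current q_i then decides R given K. ∎

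Let Freq_r say that the limiting relative frequency of 1's in w is r. For rational r this hypothesis is Π⁰₃, so Theorem II.C.1 secures it bivalently. But repetition is essential.

**Corollary III.A.2:** Let 0 < r < 1. There is no standard, effective or not, such that every world has a bivalent solution that is correct about Freq_r and counts at least one one-one procedure as ideal.

Suppose there were. Repeat the argument with q₀, q₁, … listing all the one-one members of P. It did not use uniqueness of solutions. We obtain a G_δ set K, of measure 1 for every coin, in which both Freq_r and its complement are relatively F_σ, and hence relatively G_δ. The first has λ_r-measure 1, and the second has λ_θ-measure 1 for θ ≠ r. So both are dense in K. This contradicts the Baire category theorem for K. ∎

### III.B. Keeping Rearrangements Honest

A rearrangement can write a tag into the data only if it is suited to the world. In another world, the same program may write a different tag. We need a way to keep such programs out of solutions.

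We gather programs into *bundles*, whose members the standard always treats alike. By padding, we take distinct bundles to be disjoint and to omit id, and we can tell effectively to which bundle a program belongs.

Call a finite or infinite sequence *thin* if it has at most two 0's or at most two 1's, and *thick* otherwise. Rearrangement preserves this distinction, and every thick stream has a thick initial segment. So a rearranging standard may be defined separately on the two kinds of data.

**Lemma III.B.1:** Suppose that a panel secures R. Then an effective rearranging standard can be so defined on thin data that each thin world has exactly one solution, and it agrees with R. If the panel is bivalent, so are these solutions.

On thin data, guess that the more frequent symbol will continue forever. On a thin stream this guess is eventually right. Treat a constant guess as in Lemma II.B.1, with id in place of p₀.

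Let v be thin and nonconstant, with majority symbol b and m occurrences of 1−b. Fix a recursive bijection j(v, t) from pairs of such worlds and tags to the positive integers, and put

x_{v,t} = b^{j(v,t)} (1−b)^m b^ω.

Let the bundle (v, t) contain a program for each rearrangement that turns v into x_{v,t}. When the guess is x_{v,t}, let α copy tag t on longer and longer segments of v, treating bundle (v, s) as tag s and giving 0 to all other programs. On other nonconstant guesses let α output 0.

Let I be a solution in a nonconstant thin world w. Its members accept one another. So for a single v, I is a union of bundles (v, s), and all its streams have the form x_{v,t}. Thus w is a rearrangement of v.

If w ≠ v, there is an i with v(i) = b and w(i) = 1−b. Each bundle (v, s) has a member that lists i first. Its stream in w begins with 1−b, whereas every x_{v,t} begins with b. So w = v. Bundle (w, t) yields x_{w,t}, so the solutions correspond exactly to the fixed points of the panel. ∎

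For thick worlds, call the words 010^{t+1}1 and 011^{t+1}0 the *flags* of t. A stream begins with at most one flag. We shall give each tag t a finite set J_t of conditions and a set of *claims* u: J_t → {0, 1}. Each claim gets a word c_t(u), which reorders the values of u and begins with a flag of t.

The bundle [t, u] contains a program for *every* rearrangement that first lists J_t in an order turning u into c_t(u), and then lists the other conditions in increasing order. The bundle is *honest* in w if w|J_t = u. All members of an honest bundle yield the same stream, namely c_t(u) followed by the values of w off J_t.

**Lemma III.B.2:** If every member of [t, u] yields in w a stream beginning with 01, then [t, u] is honest in w.

If u(i) = 0, some member lists i first, so w(i) = 0. If u(i) = 1, some member lists i second, so w(i) = 1. ∎

### III.C. Rearrangement with Gaps

**Theorem III.C.1:** Let H₀ be finite. Some effective rearranging standard secures R ⇔ R is Δ¹₁.

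(⇒) is part of Theorem II.D.1.

(⇐) Lemma III.B.1 and the panel of Theorem II.D.1 take care of thin worlds. Partition the thick worlds into uniformly Δ¹₁ sets D_k, according to the value of R_w and the shortest thick initial segment σ_k of w. Let G_k be the group of a circuit for D_k, and number all the tags.

Effectively choose pairwise disjoint intervals B_t of length 2t+1. For t ∈ G_k, place B_t beyond σ_k and beyond the coordinates on which C_t depends. Let J_t = [0, |σ_k|) ∪ B_t, and let the claims be all functions on J_t that extend σ_k. A suitable c_t(u) exists, since B_t supplies t+1 equal symbols and σ_k supplies the rest of the flag.

On a thick stream with no flag, α accepts nothing. On a thick stream with a flag of t ∈ G_k, it forms a *picture* of the world. It assumes that the world begins with σ_k and that the stream, after |J_t| places, lists the values off J_t. The picture covers every condition outside B_t.

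The standard gives H₀ the values associated with D_k. It accepts the bundle [s, u] just in case s ∈ G_k, the claim u is compatible with the picture, and t does not refuse s according to the picture. It accepts no other programs. Each of these questions is settled by finitely many data.

Let I be a solution in a thick world w. It is a union of bundles, and all its streams have flags. By Lemma III.B.2 its bundles are honest, so their pictures are accurate. Their tags form a subset T of a single G_k, and w extends σ_k. Each s ∈ G_k has exactly one honest bundle, and this bundle lies in I just in case no t ∈ T refuses s. By Lemma II.D.2, w ∈ D_k and T is uniquely determined.

Conversely, let w ∈ D_k, let T be given by Lemma II.D.2, and let I be the union of the honest bundles of its members. The honest bundles accepted throughout I are exactly those in I. A dishonest bundle [s, u] with s ∈ G_k misreports w on B_s. Since T has two members, some t ∈ T differs from s. Its picture covers B_s, so it does not accept [s, u]. Hence I is a solution, and it is correct. ∎

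Each ideal procedure here gives up its view of one interval in order to write its tag, and another ideal procedure checks that interval. This is possible because ideal procedures need not agree about the programs that are not ideal. Bivalence forbids that division of labor.

### III.D. Coin Tossing Is the Only Further Obstruction

It remains to show that (c) implies (b) in Theorem III.A.1. The idea is that a set which is null for every coin leaves room for infinitely many tagged copies of itself.⁹

**Lemma III.D.1:** Let U be a binary tree whose members are all comparable with a thick word σ. Suppose that its set of paths is λ_θ-null for all 0 < θ < 1. For each t, there are an N ≥ |σ| and a one-one map that sends each word of length N in U to a reordering of itself beginning with a flag of t.

Suppose not. Then for each large N there is an m = m_N such that, among words of length N with m 1's, those in U outnumber those beginning with a flag of t. Let ν_N be the uniform distribution on words of length N with m 1's. Pass to a subsequence along which m/N tends to some θ.

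Suppose that 0 < θ < 1. The ν_N-probability of any fixed initial word tends to its λ_θ-probability. So the probability of a flag of t has a positive limit. But for each ℓ, lim sup ν_N(U) is at most the λ_θ-probability that the first ℓ tosses lie in U. This bound tends to 0 as ℓ grows, a contradiction.

Suppose that θ = 0. Since σ contains three 1's, we have m ≥ 3 and

ν_N(U) ≤ m(m−1)(m−2) / [N(N−1)(N−2)].

The flag 010^{t+1}1 contains only two 1's, so its probability is (1 − o(1))·m(m−1)/[N(N−1)]. This is eventually larger, again a contradiction. The case θ = 1 is symmetric, using the other flag. ∎

Now assume (c), and let β decide R given K. Lemma III.B.1 and the panel of Theorem II.C.1 take care of thin worlds.

Let Z be the set of thick worlds that have a rearrangement outside K. Then Z is Σ⁰₂, closed under rearrangement, and null for every coin. Write it as an effective union of Π⁰₁ sets, each lying above some thick word. Disjointify this union and intersect it with the partition from the proof of Theorem II.C.1. After renumbering, we have a uniformly Π⁰₃ partition of Z into sets D_k, with assessors β_k, and uniformly Π⁰₁ sets F_k with

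D_k ⊆ F_k ⊆ Z.

Here F_k is the set of paths of a recursive tree U_k satisfying the hypotheses of Lemma III.D.1. Write D_k = ⋂_{n≥1} S_{k,n}, with the S_{k,n} uniformly Σ⁰₂.

For each tag t = ⟨k, n⟩, with n ≥ 0, search for a length N_t and a map c_t as in the lemma. Let J_t = [0, N_t), and let the claims be the words of that length in U_k. For v ∈ F_k, the *t-code* of v is the result of replacing v|N_t by c_t(v|N_t). A code determines both t and v, and every code lies in Z.

On a thick stream x, the standard eventually behaves as follows, giving 0 to all programs not mentioned.

(i) If x is the ⟨k, n⟩-code of v, with n ≥ 1, it assesses H₀ by running β_k on v. It uses the verifier for S_{k,n}, run on v, to assess each bundle [s, v|N_s] with s = ⟨k, m⟩ and m ≥ 1.

(ii) If x is a ⟨k, 0⟩-code, it accepts nothing.

(iii) If x is not a code, it assesses H₀ by running β on x. It accepts id, and it accepts each bundle [s, x|N_s] such that s = ⟨k, 0⟩ and x ∈ F_k.

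This can be done effectively. Treat x as a code from the time when a flag and a word in the range of the corresponding c_t have appeared, until the decoded world leaves U_k, if it ever does. In (iii), presume that x ∈ F_k until this is refuted.

Let I be a solution in a thick world w. None of its streams falls under (ii). No program is accepted under both (i) and (iii), so all its streams fall under the same one of these.

Suppose that they fall under (iii). Then id ∈ I, so w itself is not a code. Any other member of I is accepted by id, and so yields a ⟨k, 0⟩-code of w, which is impossible. Hence I = {id}. Then id accepts nothing else, so w lies in no F_k, and w ∉ Z. Conversely, a thick world outside Z is not a code, lies in no F_k, and belongs to K. There {id} is a correct, bivalent solution.

Suppose that they fall under (i). Then I is a union of bundles, all honest by Lemma III.B.2. The stream of such a bundle [t, u] is a code. Since c_t is one-one, it is the t-code of w itself. Each member of I accepts itself, and therefore accepts exactly the honest bundles with tags ⟨k, m⟩, m ≥ 1, for its own k. So I is the union of these bundles for one k. Moreover, w lies in every S_{k,n}, and hence in D_k. Conversely, if w ∈ D_k, that union is a correct, bivalent solution.

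Each thick world lies either outside Z or in exactly one D_k, so it has exactly one solution. This completes the proof of Theorem III.A.1. ∎

We have not characterized what non-repeating standards can secure when gaps are allowed and H₀ is infinite. Nor do we suggest that any actual community uses the standards constructed here. The negative results, however, apply to whatever standard a community does use. Consider an internal realist who wants bivalence, non-repetition, and the ordinary truth conditions for "the limiting frequency is one half". There are computable standards that provide any two of these in every world, and no standard provides all three.

## Notes

1. [Kelly et al. 94], Section III.B, reconstructing [Putnam 81]. We suppress their parameter for the belief system, which is held fixed.

2. [Gold 65], [Putnam 65]; Theorem I.F.1 of [Kelly et al. 94].

3. [Dung 95]; [Bezem et al. 12]; [Andrews and San Mauro 24, 25]. Evaluating a formula by attacks, and excluding a solution by an odd cycle, are standard devices in this literature. The Π¹₁-completeness result is in [Andrews and San Mauro 25].

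4. [Kelly et al. 94], Theorem II.1 and Fact II.2. The sparse sequences used below are a version of the Schreier sets.

5. That the manner of presenting data can convey information to a learner goes back at least to [Gold 67].

6. [Moschovakis 09], Section 7B.

7. The dichotomy is due to Marks and Montalbán, and is stated as Theorem 4.2 of [Lutz 23]. We need only the weak form at the second level, which Lutz obtains from the Shore–Slaman join theorem.

8. Reading off the value of a function from a sequence of favored points is related to the first-return recovery of [Darji and Evans 95].

9. Compare the theorem of [Nadkarni 90], which relates compressibility to the absence of an invariant probability measure. We need a finite, effective version, whose codes can be recognized in the limit.

## References

[Andrews and San Mauro 24] U. Andrews and L. San Mauro, "On Computational Problems for Infinite Argumentation Frameworks: The Complexity of Finding Acceptable Extensions", *CEUR Workshop Proceedings* 3835.

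[Andrews and San Mauro 25] U. Andrews and L. San Mauro, "On the Complexity of the Grounded Semantics for Infinite Argumentation Frameworks", arXiv:2511.22376.

[Bezem et al. 12] M. Bezem, C. Grabmayer and M. Walicki, "Expressive Power of Digraph Solvability", *Annals of Pure and Applied Logic* 163.

[Darji and Evans 95] U. Darji and M. Evans, "Recovering Baire 1 Functions", *Mathematika* 42.

[Dung 95] P. M. Dung, "On the Acceptability of Arguments and its Fundamental Role in Nonmonotonic Reasoning, Logic Programming and n-Person Games", *Artificial Intelligence* 77.

[Gold 65] E. M. Gold, "Limiting Recursion", *Journal of Symbolic Logic* 30.

[Gold 67] E. M. Gold, "Language Identification in the Limit", *Information and Control* 10.

[Kelly et al. 94] K. Kelly, C. Juhl and C. Glymour, "Reliability, Realism, and Relativism", in P. Clark and B. Hale (eds.), *Reading Putnam*, Blackwell.

[Lutz 23] P. Lutz, "The Solecki Dichotomy and the Posner-Robinson Theorem are Almost Equivalent", arXiv:2301.07259.

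[Moschovakis 09] Y. Moschovakis, *Descriptive Set Theory*, second edition, American Mathematical Society.

[Nadkarni 90] M. G. Nadkarni, "On the Existence of a Finite Invariant Measure", *Proceedings of the Indian Academy of Sciences (Mathematical Sciences)* 100.

[Putnam 65] H. Putnam, "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30.

[Putnam 81] H. Putnam, *Reason, Truth and History*, Cambridge University Press.
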